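# Kernel Matrix Algebra Beyond the Monte Carlo Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the sum of entries and the top eigenvalue of an $n\times n$ kernel matrix can be computed in subquadratic time. For the Gaussian kernel in high dimension, known algorithms become quadratic at relative error $n^{-1/2}$ for the sum and about $n^{-0.26}$ for the eigenvalue.

We approximate both quantities, and a top eigenvector, to relative error $n^{-c}$ in time $dn^{2-\Omega(1)}$ for every $c<\omega/(\omega-1)$. Here $d$ is the dimension and $\omega$ is the matrix multiplication exponent. The recently announced bound $\omega\le 9/4$ allows every $c<9/5$. We assume nothing about the diameter, the densities or the spectral gap.

For comparison, averaging $n^2$ independent random entries generally leaves error of order $1/n$ or more. We also show that for a general positive definite kernel accessed only through its values, the limiting exponent for the average entry is exactly $3/2$.

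## 1 Introduction

Kernel methods describe a data set $x_1,\dots,x_n\in\mathbb R^d$ by its pairwise similarities. Our main example is the Gaussian kernel matrix
$$K_{ij}=\exp(-\|x_i-x_j\|^2).$$
Two of its basic statistics are the sum $s(K)=\sum_{ij}K_{ij}$ and the top eigenvalue $\lambda_1(K)$.

Writing down $K$ takes quadratic time. Backurs, Indyk, Musco and Wagner [BIMW21] showed that both statistics can be approximated much faster at constant relative error $\epsilon$, using kernel density estimation (KDE). Shah, Silwal and Xu [SSX25] improved the running times to roughly $dn^{0.587}/\epsilon^4$ and $dn^{1.173}/\epsilon^{3.173}$.

These works fix the accuracy and minimize the time. We reverse the question: *if any truly subquadratic running time is allowed, how small can $\epsilon$ be?* A natural guess is $1/n$, the Monte Carlo error of $n^2$ samples. We show that one can go well below it.

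**Our results.** Fix $c<\omega/(\omega-1)$. For some $\gamma=\gamma(c)>0$, we give:

1. An $\tilde O(dn^{2-\gamma})$ time algorithm that approximates $s(K)$ to relative error $n^{-c}$ (Theorem 4).
2. An $\tilde O(dn^{2-\gamma})$ time algorithm that approximates $\lambda_1(K)$ to relative error $n^{-c}$ and finds a unit vector $z$ with $z^TKz\ge(1-n^{-c})\lambda_1(K)$ (Theorem 10).

Both are truly subquadratic whenever $d=n^{o(1)}$. They also apply to the exponential and rational quadratic kernels (Appendix A). The constant $\gamma$ is very small, and we make no claim of practicality.

We also settle the question for the average entry of a black-box kernel. Additive error $n^{-c}$ is achievable with $n^{2-\Omega(1)}$ kernel evaluations if and only if $c<3/2$ (Theorem 8).

| Algorithm | Kernel sum | Top eigenvalue and eigenvector |
|---|---|---|
| KDE-based [BIMW21] | 0.32 | 0.11 |
| KDE-based [SSX25] | 0.35 | 0.26 |
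| Entry sampling [BIMW21] | 1/2 | – |
| This paper, cubic matrix multiplication | 3/2 | 3/2 |
| This paper, $\omega<2.3714$ [ADV+25] | 1.729 | 1.729 |
| This paper, $\omega\le9/4$ [Ope26] | 9/5 | 9/5 |

*Table 1: The exponent $c$ up to which relative error $n^{-c}$ takes subquadratic time, for the Gaussian kernel with $d=n^{o(1)}$.*

**Application.** The alignment of two Gaussian kernel matrices, which is the application in [BIMW21], can be computed to the same accuracy (Corollary 9).

**Related work.** High-dimensional KDE algorithms typically pay $1/\epsilon^2$ per query [CKNS20]. Discrepancy methods reduce this to $1/\epsilon$ for additive error [PT20] and for smooth kernels [CKW24]. Even at that rate, $n$ queries take quadratic time at $\epsilon=1/n$. Series expansions give high precision when the dimension is small [GS91, ACSS20] or the squared diameter is $o(\log n)$ [AA22].

The known quadratic lower bounds [BIS17, AA22] assume the Strong Exponential Time Hypothesis and identify no fixed exponent $c$. That hypothesis has recently been reported false (see [Rec26, §1.3]). Our results do not depend on its status.

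**Our Techniques: Kernel Sum.** We first list $n^{2-\Omega(1)}$ exceptional pairs and cover the rest of $K$ by large blocks on which the entries vary little. On each block the kernel is then close to a low-degree polynomial. This combines projection to very few dimensions, as in [ACSS20], with a polynomial-plus-sparse decomposition in the spirit of [AW17].

A rank-$R$ sketch of a polynomial kernel [AKK+20] has entrywise error about $R^{-1/2}$. We reduce this to $1/R$ by adding Hadamard products of pairs of sketches. The underlying telescoping identity is familiar from error reduction for pseudorandom generators [CDR+21]. Fast matrix multiplication applies such products to a vector in time about $nR^{\omega-1}$, as in [KKK18].

Finally, we use this approximation as a control variate and sample almost $n^2$ entries of the residual. The error is about $1/(nR)$, and $R$ can be almost $n^{1/(\omega-1)}$.

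**Our Techniques: Top Eigenvector.** The power method would need about $1/\epsilon$ iterations, and our approximate products have coordinate errors much larger than $\epsilon$. We instead use the classical ground-state transform, which writes $K$ as a diagonal matrix minus a scaled graph Laplacian.

The Laplacian needs only a crude approximation. Errors on the diagonal nearly cancel within each block, so they matter only for vectors that vary within blocks, and the Laplacian penalizes those vectors. This gives an iteration that converges in a constant number of rounds. Each round solves a compactly represented Perron problem, following [AJSS19].

## 2 Preliminaries

We use a real RAM with unit-cost elementary functions, rounding and Gaussian sampling, and assume $n$ is large. The notation $\tilde O$ hides powers of $L=\ln n$. "With high probability" (w.h.p.) means with failure probability at most any prescribed inverse polynomial.

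We write $\circ$ for the entrywise product and $\|\cdot\|_{\max}$ for the largest absolute entry. The matrix $M^E$ is $M$ with its entries outside $E$ set to zero. For $R\le n$, a matrix product with dimensions $n,R,R$, in any order, costs $nR^{\omega-1+o(1)}$.

Given $c$, fix constants $\beta$ and $\delta$ with
$$\max(c-1,\tfrac14)<\beta<\frac1{\omega-1},\qquad 0<\delta\le\frac1{100},\qquad 1+\beta-7\delta>c.$$
Lemma 7 will require $\delta$ to be sufficiently small in terms of $\beta$.

**Definition 1 (Flat Decomposition).** Let $M$ be a symmetric matrix obtained from $K$ by zeroing some entries of size at most $n^{-4}$. A flat decomposition of $M$ consists of a list $X\subseteq[n]^2$ of *exceptional pairs* and at most $n^{4\delta}$ disjoint *blocks* $A\times B$. Together they cover all nonzero entries of $M$. Each block has a *scale* $\kappa\in[n^{-9/2},1]$, and with $E=(A\times B)\setminus X$:

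1. $|A|,|B|\ge n^{1-2\delta}$;
2. $E$ contains at least $3/4$ of each row and each column of $A\times B$;
3. $n^{-\delta}\kappa\le M_{ij}=K_{ij}\le n^\delta\kappa$ for $(i,j)\in E$.

Besides standard concentration bounds, we use the following results.

**Fact 2 (Self-Balancing Walk [ALS21]).** Given the inner products of $m\le n$ vectors in the unit ball of $\mathbb R^n$, one can choose signs in $O(m^2)$ time with the following property. In any orthonormal basis fixed in advance, the signed sum has $\ell_\infty$ norm $O(\log n)$ w.h.p.

**Fact 3 (Laplacian Tools [SS11, ST14]).**

(a) In a weighted graph on $O(n)$ vertices, let $\ell_e$ bound the weight of edge $e$ times its effective resistance. Sample $O(\log n\cdot\sum_e\ell_e)$ edges in proportion to $\ell_e$ and reweight them. W.h.p. this approximates the Laplacian spectrally within a factor $2$.

(b) Consider a positive definite, diagonally dominant matrix with $m$ nonzeros and polynomial condition number. In $\tilde O(m)$ time one can w.h.p. construct, and then apply, a symmetric operator within a spectral factor $2$ of its inverse.

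## 3 High-Precision Algorithm for Kernel Sum

**Theorem 4.** For every $c<\omega/(\omega-1)$ there is $\gamma>0$ such that, for any $n$ points in $\mathbb R^d$, the Gaussian kernel sum can be approximated to relative error $n^{-c}$ in time $\tilde O(dn^{2-\gamma})$, w.h.p.

We first show that flat decompositions can be found quickly. The coloring in the next lemma is needed only in Section 4.

**Lemma 5 (Gaussian Kernel Matrices are Mostly Flat).** There is $\gamma\in(0,\delta]$ such that, after $\tilde O(dn^{2-\gamma})$ preprocessing, we w.h.p. have entry access to a matrix $M$ as in Definition 1 with the following property. Given any coloring of $[n]$ with $O(\log n)$ colors, we can find a flat decomposition of $M$ in time $\tilde O(n^{2-\gamma})$. It has $|X|=\tilde O(n^{2-\gamma})$, and each side of each block is monochromatic.

*Proof.* Let $D_{ij}=\min(\|x_i-x_j\|^2,5L)$ and $\theta=\delta/50$. Apply a Gaussian Johnson–Lindenstrauss map into $k=\lceil aL\rceil$ dimensions, and round to a grid of side $\theta\sqrt{L/k}$. Call the rounded image of a point its *cell*. By a volume bound, at most $(O(1)/\theta)^k$ cells lie within distance $\sqrt{5L}$ of a given cell. Choose the constant $a>0$ so that this is at most $n^\delta$.

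Let $D^0_{ij}$ be the squared distance between cells, capped at $5L$. Put $\gamma=\min(\delta,a\theta^2/8)$. Except with probability $2n^{-\gamma}$, the projection preserves a given distance within a factor $1\pm\theta$. Rounding changes it by at most $\theta\sqrt L$. In that case
$$|D^0_{ij}-D_{ij}|\le 2\sqrt{5L}\,(\theta\sqrt{5L}+\theta\sqrt L)\le\delta L/3.$$

**Listing the failures.** Take independent copies $D^t$ for $1\le t\le\lceil L\rceil$. Let $X_0$ contain the pairs with $|D^0_{ij}-D^t_{ij}|>2\delta L/3$ for some $t$. Then $\mathbb E|X_0|=\tilde O(n^{2-\gamma})$. W.h.p. every pair has an accurate copy, so
$$|D^0_{ij}-D_{ij}|\le\delta L\qquad\text{for all }(i,j)\notin X_0.\tag{1}$$

To list $X_0$, fix $i$ and $t$, and first consider those $j$ with $D^0_{ij}<5L$. There are at most $n^\delta$ choices for the cell of $j$ in copy $0$. Given that cell, the test depends only on the cell of $j$ in copy $t$, and has the same outcome for all but $n^\delta$ such cells. So the desired $j$ form $O(n^{2\delta})$ intervals when the points are sorted lexicographically by their two cells.

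The remaining case, $D^t_{ij}<5L=D^0_{ij}$, is symmetric. Listing therefore takes $\tilde O(n^{1+2\delta}+|X_0|)$ time. We restart if the list exceeds twice our bound on its expectation. W.h.p. $O(\log n)$ attempts suffice, and (1) holds in all of them.

Define $M$ by zeroing the pairs outside $X_0$ with $D^0_{ij}>9L/2$. By (1), these have $K_{ij}\le n^{-4}$.

**Forming blocks.** Group the points by color and by cell in copy $0$. Each ordered pair of groups with $D^0\le9L/2$ is a candidate block, with scale $\kappa=e^{-D^0}$. By (1), its pairs outside $X_0$ are unaffected by the cap and satisfy property 3. The side lengths of all candidates add up to $\tilde O(n^{1+\delta})$.

Start with $X=X_0$. While a row or column of a candidate has more than a quarter of its remaining pairs in $X_0$, delete it and add those pairs to $X$. This adds at most $4|X_0|$ pairs in total.

If a candidate ends with a side shorter than $n^{1-2\delta}$, discard it and add all its pairs to $X$. This adds $\tilde O(n^{1-2\delta}\cdot n^{1+\delta})$ pairs. At most $n^{2\delta}$ groups are large enough to survive, so at most $n^{4\delta}$ blocks remain. Maintaining row and column counts gives the stated running time. ∎

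### 3.1 Squaring the Error of a Sketch

**Lemma 6.** Let $(a_i)$ and $(b_j)$ be families of at most $n$ vectors in the unit ball of $\mathbb R^{d'}$, and let $P_s(i,j)=\langle a_i,b_j\rangle^s$. Let $q=O(\log n)$ and $n^{1/4}\le R\le n$. In time $d'nR^{\omega-1+o(1)}$ we can construct implicit matrices $C_0,\dots,C_q$ such that w.h.p.
$$\|C_s-P_s\|_{\max}=\tilde O(1/R).$$
Each $C_s$ can be applied to any vector within the same time.

*Proof.* Let $S_1,\dots,S_q$ be independent matrices with $R$ rows and $N(0,1/R)$ entries. Set $a_i^{(0)}=1$ and $a_i^{(r)}=S_r(a_i^{(r-1)}\otimes a_i)$, and define $b_j^{(r)}$ in the same way. Each step is a matrix product within the time bound. Put
$$N_r(i,j)=\langle a_i^{(r)},b_j^{(r)}\rangle,\qquad F_r=N_{r-1}\circ P_1-N_r.$$

W.h.p. each $S_r$ preserves all inner products among its inputs up to $\zeta=O(\sqrt{\log n/R})$ times the product of their norms. Hence all squared norms are at most $(1+\zeta)^q\le2$, and $\|F_r\|_{\max}\le2\zeta$. Telescoping gives
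$$P_s=N_s+\sum_{r=1}^sF_r\circ P_{s-r}.$$
In particular, $\|P_s-N_s\|_{\max}\le2q\zeta$. Now define
$$C_s=N_s+\sum_{r=1}^sF_r\circ N_{s-r}.$$
Then $P_s-C_s=\sum_rF_r\circ(P_{s-r}-N_{s-r})$ has entries of size at most $4q^2\zeta^2=\tilde O(1/R)$.

We have explicit factorizations $F_r=UV^T$ and $N_{s-r}=U'V'^T$, with inner dimensions at most $R(d'+1)$ and $R$. The $i$th coordinate of $(F_r\circ N_{s-r})w$ is the inner product of the $i$th rows of
$$U\bigl(V^T\operatorname{diag}(w)V'\bigr)\quad\text{and}\quad U'.$$
Both matrix products take time $d'nR^{\omega-1+o(1)}$. ∎

### 3.2 Our Estimator

**Lemma 7 (Block Products).** Let $\delta$ be sufficiently small. Take a decomposition from Lemma 5, and fix vectors $u\in[0,2]^A$ and $w\in[0,2]^B$ for each block. In total time $\tilde O(dn^{2-\gamma})$ we can compute, for every block, a vector $M^Ew+e$ such that w.h.p.
$$\|e\|_\infty\le\kappa n^{1/2-\beta},\qquad |u^Te|\le\kappa n^{1-\beta}.$$

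*Proof.* Choose $\eta>0$ with $\beta+3\eta<1/(\omega-1)$, and let $R=\lceil n^{\beta+3\eta}\rceil$.

**Passing to a polynomial.** Pairs in $E$ are at distance at most $\sqrt{5L}$. By property 2, any two rows have a common neighbor in $E$, and every column has a neighbor. Moving the origin to a point of $A$ therefore gives $\|x_i\|^2\le45L$ throughout $A\cup B$.

Let $y_{ij}=\ln(K_{ij}/\kappa)$. Then $y_{ij}/L$ is the inner product of
$$\Bigl(\sqrt{2/L}\,x_i,\ \frac{\ln(1/\kappa)-\|x_i\|^2}{L},\ 1\Bigr)\quad\text{and}\quad\Bigl(\sqrt{2/L}\,x_j,\ 1,\ -\frac{\|x_j\|^2}{L}\Bigr).$$
So $y_{ij}=\Gamma L\langle a_i,b_j\rangle$ for vectors $a_i,b_j$ in the unit ball of $\mathbb R^{d+2}$ and an absolute constant $\Gamma\ge2$.

Choose $\tau\in(0,1)$ with $(e\Gamma/\tau)^\tau\le e^\eta$. Then take $\delta\le\eta$ small enough that
$$e^\delta(e\delta/\tau)^\tau\le e^{-2},\qquad 6\delta<1-(\beta+3\eta)(\omega-1).$$
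Set $q=\lceil\tau L\rceil$ and $T_{ij}=\sum_{s\le q}y_{ij}^s/s!$ on all of $A\times B$. On $E$ we have $|y_{ij}|\le\delta L$, so Taylor's theorem gives
$$|T_{ij}-M_{ij}/\kappa|\le n^\delta(e\delta/\tau)^{\tau L}\le n^{-2}.\tag{2}$$

The coefficients satisfy $\sum_{s\le q}(\Gamma L)^s/s!\le(e\Gamma L/q)^q=O(n^\eta)$. By Lemma 6, the matrix $C=\sum_{s\le q}(\Gamma L)^sC_s/s!$ has
$$\xi:=\|T-C\|_{\max}=\tilde O(n^{-\beta-2\eta}).$$

**Sampling the residual.** Let $g=\lceil n^\delta\rceil$. Give the rows and columns independent uniform labels $h(i),h'(j)\in[g]$. Define
$$\hat T_{ij}=C_{ij}+g\,\mathbf 1[h(i)=h'(j)]\,(T_{ij}-C_{ij}).$$
We output $\kappa(\hat Tw-T^Xw)$.

The $i$th coordinate of $(\hat T-T)w$ equals $Y_i(h(i))$, where
$$Y_i(\ell)=\sum_j\bigl(g\,\mathbf 1[h'(j)=\ell]-1\bigr)(T_{ij}-C_{ij})w_j.$$
By Hoeffding's inequality, w.h.p. $|Y_i(\ell)|=\tilde O(g\xi\sqrt n)$ for all $i$ and $\ell$.

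Condition on such labels $h'$. Since $\sum_\ell Y_i(\ell)=0$, the variables $Y_i(h(i))$ are independent with mean zero. A second application of Hoeffding's inequality gives
$$\Bigl|\sum_iu_iY_i(h(i))\Bigr|=\tilde O(g\xi n).$$
Here $g\xi=\tilde O(n^{-\beta-\eta})$. By (2), the Taylor error adds at most $2\kappa/n$ to $\|e\|_\infty$ and $4\kappa$ to $|u^Te|$. As $\beta<1$, both claimed bounds follow.

**Running time.** The terms involving $C$ need $g+1$ products per block. These cost $dn^{1+5\delta}R^{\omega-1+o(1)}=O(dn^{2-\delta})$ in total. We evaluate $T$ directly on exceptional pairs and on pairs with equal labels. Since the blocks are disjoint, w.h.p. there are $O(|X|+n^2/g)$ such pairs, each costing $\tilde O(d)$. ∎

*Proof of Theorem 4.* Use a single color. Sum the exceptional entries exactly, and apply Lemma 7 with all-ones vectors. A block contributes at least $\frac34\kappa n^{2-5\delta}$ to $s(M)$ and has error at most $\kappa n^{1-\beta}$. So the relative error for $s(M)$ is $O(n^{-1-\beta+5\delta})=o(n^{-c})$. Finally, $|s(K)-s(M)|\le n^{-2}$ and $s(K)\ge n$. ∎

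### 3.3 The Limit for Black-Box Kernels

With cubic matrix multiplication, Theorem 4 reaches exponent $3/2$. For additive error, this is exactly what positive definiteness alone provides. The upper bound below combines kernel halving [DM24] with a sparse-grid truncation [Smo63].

**Theorem 8.** Let $K$ be any positive semidefinite matrix with unit diagonal, given by entry access.

(a) For $\epsilon\le n^{-1/2}$, we can estimate $s(K)/n^2$ within $\pm\epsilon$ w.h.p. using $\tilde O(\sqrt n/\epsilon)$ queries and time.

(b) For some constant $c_0>0$, achieving error $c_0n^{-3/2}$ with probability $2/3$ requires $n^2/4$ queries. This holds even if all entries lie in $[0.4,1]$.

*Proof.* (a) We may assume $\epsilon\ge n^{-3/2}$, since otherwise we can read all of $K$. Write $K_{ij}=\langle\phi_i,\phi_j\rangle$ and pad with zero vectors so that $n=2^k$. We want $\|\mu\|^2$, where $\mu$ is the mean of the $\phi_i$. Fix a power of two $b\ge2n$.

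Starting from $S_k=[n]$, obtain $S_{s-1}$ from $S_s$ as follows. Divide $S_s$ into groups of size $\min(2^s,b/2^s)$ and pair up the points in each group. Apply Fact 2 to the half-differences of the pairs in each group. Then flip all signs in that group with probability $1/2$. From each pair, keep the point that receives a minus sign. Each level costs $O(b)$.

Let $\mu_s$ be the mean over $S_s$. Put $\Delta_0=\mu_0$ and $\Delta_s=\mu_s-\mu_{s-1}$. For $s\ge1$, the vector $\Delta_s$ is $2^{1-s}$ times the total of the groups' signed sums. Fact 2, followed by Hoeffding's inequality over the flips, gives w.h.p.
$$\|\Delta_s\|=\tilde O(2^{-s/2}).$$
When $4^s\ge b$ there are $4^s/b$ groups, and the same argument gives, for any fixed vector $y$,
$$|\langle\Delta_s,y\rangle|=\tilde O(b^{-1/2})\|y\|.$$

Construct an independent copy $(\Delta_t')$. Then $\|\mu\|^2=\sum_{s,t}\langle\Delta_s,\Delta_t'\rangle$. We compute the terms with $2^{s+t}\le b$ exactly, at cost $O(b)$ each, and omit the others.

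An omitted term with, say, $s\le t$ has $4^t>b$ and $2^s>b/n$. By independence its size is $\tilde O(b^{-1/2}\sqrt{n/b})=\tilde O(\sqrt n/b)$. Taking $b=\tilde O(\sqrt n/\epsilon)$ proves (a).

(b) Let $W$ be symmetric with zero diagonal and independent random signs above it. Set
$$K=\tfrac12(\mathbf 1\mathbf 1^T+I)+\frac{W}{10\sqrt n}.$$
With probability $1-o(1)$ we have $\|W\|\le3\sqrt n$, so $K$ is a valid input. After $n^2/4$ adaptive queries, at least $n^2/5$ signs remain independent and uniform given the transcript. By binomial anticoncentration, $s(K)$ lies in any given interval of length $2c_0\sqrt n$ with probability $O(c_0)+o(1)$. For small $c_0$, the success probability is below $2/3$. ∎

### 3.4 Application to Kernel Alignment

If $K$ and $K'$ are the Gaussian kernel matrices of $(x_i)$ and $(x'_i)$, then $\langle K,K'\rangle$ is the kernel sum of the concatenated points $(x_i,x_i')$ [BIMW21]. Three applications of Theorem 4, with a slightly larger exponent, give:

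**Corollary 9.** For $c<\omega/(\omega-1)$, the alignment $\langle K,K'\rangle/(\|K\|_F\|K'\|_F)$ can be approximated to relative error $n^{-c}$ in time $dn^{2-\Omega(1)}$, w.h.p.

## 4 High-Precision Top Eigenvector

**Theorem 10.** For every $c<\omega/(\omega-1)$ there is $\gamma>0$ such that the following holds for any $n$ points in $\mathbb R^d$ with Gaussian kernel matrix $K$. In time $\tilde O(dn^{2-\gamma})$ we can w.h.p. find a number $t$ and a unit vector $z$ with
$$|t-\lambda_1(K)|\le n^{-c}\lambda_1(K),\qquad z^TKz\ge(1-n^{-c})\lambda_1(K).$$

We work with the matrix $M$ of Lemma 5, for which $\|K-M\|\le n^{-3}$. Put
$$\lambda=\lambda_1(M)\ge1,\qquad \alpha=n^{-1/5},\qquad \epsilon_0=n^{-1-\beta+6\delta}.$$

For a square matrix $H$ and a positive vector $z$, define symmetric matrices $\mathcal L_z(H)$ and $\mathcal V_z(H)$ by
$$u^T\mathcal L_z(H)u=\tfrac12\sum_{ij}H_{ij}z_iz_j(f_i-f_j)^2,\qquad u^T\mathcal V_z(H)u=\tfrac12\sum_{ij}H_{ij}z_iz_j(f_i^2+f_j^2),$$
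where $f_i=u_i/z_i$. Expanding the square gives
$$\mathcal V_z(H)-\mathcal L_z(H)=(H+H^T)/2.$$
The matrix $\mathcal V_z(H)$ is diagonal, with entries $(Hz)_i/z_i$ when $H$ is symmetric. The matrix $\mathcal L_z(H)$ depends only on the off-diagonal entries of $H$, and is monotone in them in the semidefinite order.

**Definition 11 (Surrogate).** A surrogate for $M$ at $z$ is a symmetric matrix $G$ with $G_{ij}\ge n^{-2\delta}M_{ij}$ for all $i\ne j$, and
$$M-6\alpha\mathcal L_z(M)-\epsilon_0\lambda I\ \preceq\ G\ \preceq\ M+\epsilon_0\lambda I.$$

> **Algorithm 1: Surrogate Iteration**
>
> 1. Set $z_0=\mathbf 1$.
> 2. For $r=0,\dots,18$:
>    - Build a surrogate $G$ at $z_r$.
>    - Find $t$ and a positive unit vector $z_{r+1}$ with $Gz_{r+1}\le tz_{r+1}$ entrywise and $z_{r+1}^TGz_{r+1}\ge t-\epsilon_0$.
> 3. Return the last $t$ and $z=z_{19}$.

**Lemma 12.** The output satisfies $|t-\lambda|\le2\epsilon_0\lambda$ and $z^TMz\ge(1-4\epsilon_0)\lambda$.

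*Proof.* Let $v$ be a unit top eigenvector of $M$, and let $\Phi_r=v^T\mathcal L_{z_r}(M)v\ge0$. Row sums are at most $n$, so $\Phi_0\le n$. In round $r$, Definition 11 gives
$$t\le\lambda+2\epsilon_0\lambda,\qquad v^TGv\ge\lambda-6\alpha\Phi_r-\epsilon_0\lambda.$$
The entrywise conditions on $G$ and $z_{r+1}$ give
$$0\preceq n^{-2\delta}\mathcal L_{z_{r+1}}(M)\preceq\mathcal L_{z_{r+1}}(G)=\mathcal V_{z_{r+1}}(G)-G\preceq tI-G.\tag{3}$$
Evaluating (3) at $v$, we obtain
$$\Phi_{r+1}\le n^{2\delta}(6\alpha\Phi_r+3\epsilon_0\lambda)\le n^{-1/6}\Phi_r+3n^{2\delta}\epsilon_0\lambda.$$
Thus $\Phi_{18}\le n^{-2}+4n^{2\delta}\epsilon_0\lambda$, and so $6\alpha\Phi_{18}\le\epsilon_0\lambda$.

In the last round, (3) now gives $t\ge v^TGv\ge\lambda-2\epsilon_0\lambda$. Also $z^TMz\ge z^TGz-\epsilon_0\lambda\ge t-2\epsilon_0\lambda$. ∎

It remains to implement the two steps. Our surrogates are dense but have short descriptions. Say that $G$ has *size* $m$ if it is given as a diagonal matrix plus a nonnegative combination of *rectangles* $\mathbf 1_P\mathbf 1_J^T+\mathbf 1_J\mathbf 1_P^T$, with $n+\sum(|P|+|J|)\le m$. Such a matrix can be applied to a vector in $O(m)$ time.

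### 4.1 Building a Surrogate

**Lemma 13.** If $\max z/\min z\le n^{O(1)}$, then in time $\tilde O(dn^{2-\gamma})$ we can w.h.p. build a surrogate at $z$. It has size $\tilde O(n^{2-\gamma})$ and entries bounded by $n^{O(1)}$.

*Proof.* Apply Lemma 5 with the colors $\lfloor\log_2z_i\rfloor$. Abbreviate $\mathcal L=\mathcal L_z(M)$ and $\mathcal V=\mathcal V_z(M)$.

**Two inequalities on a block.** Let $\sigma=\kappa\cdot\min_Az\cdot\min_Bz$. On $E$ we have
$$n^{-\delta}\sigma\le M_{ij}z_iz_j\le4n^\delta\sigma.$$
Fix any vector $u$, let $f_i=u_i/z_i$, and let $\bar f$ be the mean of $f$ over $A$. Put
$$Q=\sum_{i\in A}(f_i-\bar f)^2+\sum_{j\in B}(f_j-\bar f)^2,\qquad \mathcal E=\sum_{(i,j)\in E}(f_i-f_j)^2.$$

Let $\mathcal E_i$ be the contribution of row $i$ to $\mathcal E$. Two rows have at least $|B|/2$ common neighbors, so $(f_i-f_{i'})^2\le4(\mathcal E_i+\mathcal E_{i'})/|B|$. Summing over pairs of rows gives $\sum_A(f_i-\bar f)^2\le4\mathcal E/|B|$. For the columns,
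$$\tfrac34|A|\sum_B(f_j-\bar f)^2\le2\mathcal E+2|B|\sum_A(f_i-\bar f)^2\le10\,\mathcal E.$$
Hence $Q\le18n^{-1+2\delta}\mathcal E$. We also have $\bar f^2\le\frac4{3|A||B|}\sum_{(i,j)\in E}f_i^2$. Therefore
$$\sigma Q\le36n^{-1+3\delta}\,u^T\mathcal L_z(M^E)u,\qquad \sigma\bar f^2\le3n^{-2+5\delta}\,u^T\mathcal V_z(M^E)u.\tag{4}$$

**The diagonal part.** The matrix $\mathcal V$ is determined by the row and column sums of $(M_{ij}z_iz_j)$. Compute the exceptional contributions exactly. Estimate the others by applying Lemma 7, with fresh randomness, to each block and its transpose. The vectors used are $z|_A/\min_Az$ and $z|_B/\min_Bz$. Call the resulting diagonal matrix $\hat{\mathcal V}$.

Let $p$ range over the rows and columns of one block, and let $e_p$ be the error in the corresponding sum. Lemma 7 gives
$$|e_p|\le2\sigma n^{1/2-\beta},\qquad\Bigl|\sum_pe_p\Bigr|\le2\sigma n^{1-\beta}.$$
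This block contributes $\frac12\sum_pe_pf_p^2$ to $u^T(\hat{\mathcal V}-\mathcal V)u$. Expand it as
$$\sum_pe_pf_p^2=\bar f^2\sum_pe_p+2\bar f\sum_pe_p(f_p-\bar f)+\sum_pe_p(f_p-\bar f)^2.$$
Since $\sum_p|f_p-\bar f|\le\sqrt{2nQ}$, the absolute value is $O(\sigma n^{1-\beta})(\bar f^2+Q)$. This holds for all $u$ simultaneously.

Apply (4), sum over blocks, and use $\mathcal V=\mathcal L+M\preceq\mathcal L+\lambda I$. This gives
$$\pm(\hat{\mathcal V}-\mathcal V)\preceq O(n^{-1-\beta+5\delta})\,\mathcal V+O(n^{-\beta+3\delta})\,\mathcal L\preceq\alpha\mathcal L+\epsilon_0\lambda I.\tag{5}$$

**The Laplacian part.** Define $H$ to equal $M$ on $X$, and to be zero outside $X$ and the blocks. For $(i,j)\in E$, set
$$H_{ij}=n^{-\delta}\kappa+\sqrt n\,\chi_{ij}\,(M_{ij}-n^{-\delta}\kappa),$$
where the $\chi_{ij}$ are independent Bernoulli variables with mean $n^{-1/2}$. Then $\mathbb EH=M$, and $H\ge n^{-2\delta}M$ entrywise for every outcome.

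By (4) and $(f_i-f_j)^2\le2Q$, each random summand of $\mathcal L_z(H)$ lies between $0$ and $O(n^{-1/2+4\delta})\mathcal L$. The matrix Bernstein inequality, applied on the range of $\mathcal L$, gives relative deviation $\tilde O(n^{-1/4+2\delta})$. So w.h.p.
$$(1-\alpha)\mathcal L\preceq\mathcal L_z(H)\preceq(1+\alpha)\mathcal L.\tag{6}$$

Let $G=\hat{\mathcal V}-(1+3\alpha)\mathcal L_z(H)$. Its off-diagonal entries are $(1+3\alpha)(H_{ij}+H_{ji})/2\ge n^{-2\delta}M_{ij}$. Since $M=\mathcal V-\mathcal L$, inequalities (5) and (6) give
$$(\alpha-3\alpha^2)\mathcal L-\epsilon_0\lambda I\preceq M-G\preceq(5\alpha+3\alpha^2)\mathcal L+\epsilon_0\lambda I.$$
Thus $G$ is a surrogate.

**Size.** The exceptional entries and the $O(n^{3/2})$ sampled entries are $1\times1$ rectangles. For the constant part on $E$, order the columns of the block. A row with $x$ exceptional pairs meets $E$ in a disjoint union of $O((x+1)\log n)$ dyadic intervals. For each dyadic interval, form one rectangle from all the rows that use it.

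The total size is $\tilde O(n^{3/2}+|X|)$. The diagonal of $G$ is computed by applying $H+H^T$ to $z$. All entries are polynomially bounded because $\max z/\min z$ is. ∎

### 4.2 Solving a Surrogate

The next lemma adapts the scaling-and-shifting approach of [AJSS19] from sparse matrices to sums of rectangles. Sparsifiers for such rectangles also appear in [KLP+16].

**Lemma 14.** Let $G$ have size $m\le n^2$ and entries bounded in absolute value by $U$, where $1\le U\le n^{O(1)}$. In time $\tilde O(m)$ we can w.h.p. find $t$ and a positive unit vector $z$ with
$$Gz\le tz,\qquad z^TGz\ge t-\epsilon_0,\qquad \max z/\min z\le n^{O(1)}.$$

*Proof.* We maintain $t$ with $\Delta:=t-\lambda_1(G)>0$, and an unnormalized vector $z$ with
$$(tI-G)z\in[1/2,3/2]^n.$$
The matrix $tI-G$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, so $z>0$. Initially, take $t=2nU$ and $z=\mathbf 1/t$.

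**A preconditioner.** Let $Z=\operatorname{diag}(z)$. Then $Z(tI-G)Z$ is a known positive diagonal matrix plus the graph Laplacian with weights $G_{ij}z_iz_j$.

Treat the two sides of each rectangle as disjoint vertex sets. The rectangle then gives a complete bipartite graph whose weights, after scaling, are $p_iq_j$ for probability vectors $p,q$. Its quadratic form is
$$\operatorname{Var}_pf+\operatorname{Var}_qf+(\mathbb E_pf-\mathbb E_qf)^2.$$
By Cauchy–Schwarz, edge $(i,j)$ has effective resistance at most $1/p_i+1/q_j+1$. So Fact 3(a) applies with $\ell_{ij}=2(p_i+q_j)$. These bounds sum to $2(|P|+|J|)$. They define a mixture of two product distributions, so each sample takes $\tilde O(1)$ time.

Adding the sparsifiers and identifying the vertex copies gives a graph with $\tilde O(m)$ edges. By Fact 3(b), we obtain an operator within a spectral factor $4$ of $(tI-G)^{-1}$, applicable in $\tilde O(m)$ time.

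**One step.** Running the power method on this operator for $O(\log n)$ iterations gives a number $g\in[\Delta/64,\Delta/2]$. If $g\le\epsilon_0/(200\sqrt n)$, stop.

Otherwise replace $t$ by $t-g$. This changes $tI-G$ by a spectral factor of at most $2$, so the same operator still preconditions it. Solve $(tI-G)z=\mathbf 1$ to $\ell_\infty$ residual $1/2$, which restores the invariant.

Each step multiplies $\Delta$ by a factor in $[1/2,63/64]$. Hence there are $O(\log n)$ steps, and $\Delta=\Omega(\epsilon_0/\sqrt n)$ throughout. Moreover,
$$\frac1{2(t-G_{ii})}\le z_i\le\frac{3\sqrt n}{2\Delta}.$$
So $\max z/\min z$ and all condition numbers are polynomial, and each solve takes $O(\log n)$ preconditioned iterations.

**The output.** Let $v$ be a nonnegative unit top eigenvector of $G$. Then $\Delta\,v^Tz=v^T(tI-G)z\ge1/2$, so $\|z\|\ge1/(2\Delta)$. At termination,
$$t-\frac{z^TGz}{\|z\|^2}\le\frac{3\sqrt n}{2\|z\|}\le3\sqrt n\,\Delta\le\epsilon_0.$$
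Return $t$ and $z/\|z\|$. ∎

*Proof of Theorem 10.* Run Algorithm 1 using Lemmas 13 and 14. The number of rounds is constant, so all ratios $\max z_r/\min z_r$ remain polynomial and the total time is $\tilde O(dn^{2-\gamma})$. The guarantees follow from Lemma 12, since $\|K-M\|\le n^{-3}$ and $\epsilon_0=o(n^{-c})$. ∎

## 5 Conclusion

The sum and top eigenvalue of a Gaussian kernel matrix can be computed in subquadratic time to far better than Monte Carlo accuracy. For the average entry of a black-box kernel, the limiting exponent is exactly $3/2$.

For the Gaussian kernel we have not shown that $\omega/(\omega-1)$ is optimal. Our method stops at $2$ even if $\omega=2$, and we do not know whether any subquadratic algorithm passes that value for all $d=n^{o(1)}$. It would also be useful to make $\gamma$ substantial. The main loss is in Lemma 5.

## Appendix A: Exponential and Rational Quadratic Kernels

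**Corollary 15.** Theorems 4 and 10 also hold for the kernels $e^{-\|x-y\|}$ and $(1+\|x-y\|^2)^{-a}$, for any fixed $a>0$.

*Proof.* These kernels equal $\int_0^\infty e^{-s\|x-y\|^2}p(s)\,ds$, where, respectively,
$$p(s)=\frac{s^{-3/2}e^{-1/(4s)}}{2\sqrt\pi}\qquad\text{and}\qquad p(s)=\frac{s^{a-1}e^{-s}}{\Gamma(a)}.$$
Substitute $s=e^r$. In the strip $|\operatorname{Im}r|\le1$, the new integrand is analytic and bounded by $O(e^{-\Omega(|\operatorname{Re}r|)})$, uniformly in $x,y$. The trapezoidal rule with step $h$ therefore has error $O(e^{-2\pi/h})$ [TW14, Theorem 5.1].

Take $h=1/L$, truncate at $|r|=O(L)$, and normalize the weights. This approximates $K$ entrywise within $n^{-4}$ by a convex combination $\sum_\ell w_\ell K_\ell$ of $O(L^2)$ Gaussian kernel matrices. The result for the sum follows by linearity.

For the eigenvalue, let $M=\sum_\ell w_\ell M_\ell$, with each $M_\ell$ from Lemma 5. Then $\|K-M\|\le2n^{-3}$. Nonnegativity gives $w_\ell\lambda_1(M_\ell)\le\lambda_1(M)$. So the same convex combination of surrogates is a surrogate for $M$, with $\epsilon_0$ multiplied by $O(L^2)$. Lemmas 12 and 14 then apply as before. ∎
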